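\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Utility Bounds for Differentially Private Models\\ by Partial Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a one-page proof of the main theorem of Kang, Liu, Li and Wang (2022). That theorem is an $\widetilde{\mathcal O}\big(\frac{\sqrt p}{n\epsilon}\big)$ high probability bound on the excess population risk of gradient perturbation, for Lipschitz and smooth losses under the Polyak-{\L}ojasiewicz (PL) condition. We resample a constant fraction of the dataset, write down the PL inequality for the new dataset, and take its expectation. This bounds the excess population risk of every parameter by two empirical gradient norms and a term of order $1/n$. The proof needs no stability theory, Bernstein condition, quadratic growth or empirical minimizer, and the only result it quotes is McDiarmid's inequality. It gives the stronger rate $\widetilde{\mathcal O}\big(\frac{p}{n^2\epsilon^2}+\frac1n\big)$ under weaker assumptions.
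\end{abstract}

\section{Introduction}

A model trained on personal records can reveal those records. Differential privacy (DP) \citep{dwork} limits what it reveals, and a common way to obtain DP is gradient perturbation \citep{song}, which adds noise to each step of gradient descent. The quality of the resulting model is measured by its excess population risk. Every additional training run spends privacy budget, so one wants a guarantee that holds with high probability for a single run.

For convex losses with $n$ samples, $p$ parameters and privacy budget $\epsilon$, the rate is $\widetilde{\mathcal O}\big(\frac{\sqrt p}{n\epsilon}+\frac1{\sqrt n}\big)$ \citep{bassily19,bassily20}. The main theorem of \citet[Theorem 1]{kang} removes the term $1/\sqrt n$ for smooth, possibly non-convex losses under the PL condition. The optimization part of their proof is a short recursion. The difficulty is the passage from empirical to population risk, for which they combine quadratic growth, uniform stability, a moment inequality for dependent sums and a Bernstein condition. This suggests a question:

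\medskip
\textit{Does the PL inequality itself carry a small empirical gradient over to a small population risk?}
\medskip

We show that it does. Our contributions are the following.
(1) We prove a deterministic inequality (Lemma~\ref{lem:main}) that bounds the excess population risk of any parameter by the empirical gradients at that parameter and at one fixed population minimizer.
(2) We deduce the theorem of Kang et al., with explicit constants and without its leading term (Theorem~\ref{thm:main} and Corollary~\ref{cor:kang}). Minimizers need not be unique, and the population risk need not satisfy the PL condition.

Section 2 reviews earlier proofs and Section 3 fixes the setting. Section 4 states the results and Section 5 concludes. Appendix A contains the complete proof. Appendix B gives two examples that clarify the statements of Kang et al.

\section{Related Work}

\citet{klochkov} obtained high probability rates of order $\log(n)/n$ for uniformly stable algorithms under a Bernstein condition, using the moment inequality of \citet{bkz}. \citet{kang} adapted this method to gradient perturbation. Like \citet{charles}, they derive stability from the theorem that PL implies quadratic growth \citep{karimi}. They measure this growth from a single empirical minimizer, which presumes that the minimizer is unique. \citet{zhu} developed a related method based on stability of gradients.

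The closest results are those of \citet{nguyen}, in the non-private setting. For Lipschitz losses with empirical quadratic growth, they apply a new moment inequality after controlling mixed differences of the optimal empirical value. For smooth losses with empirical PL, they compare population risks across empirical minimizers, and obtain bounds for all such minimizers and for gradient descent. Thus they have already shown that fast high probability rates need neither population PL nor a stable choice of minimizer. What we add is a more direct argument, which works at the output of the algorithm. It does not have to locate an exact minimizer or compare one minimizer with another. Table~\ref{tab} summarizes the differences.

Several of our ingredients have precedents. \citet{lei} apply the PL inequality across two datasets that differ in one point, and obtain bounds in expectation. Our lemma can be viewed as a version of their idea in which a constant fraction of the points is changed. \citet{shalev} observed that, in the strongly convex case, smoothness gives high probability rates at the price of worse conditioning. Reducing to the empirical gradient at the population minimizer is a classical step, which \citet[Lemma 26]{vary} carry out under PL by means of an error bound. Independent resampling of coordinates is the noise operator on product spaces \citep{odonnell}, and our variance computation is the one in Maurey's empirical method \citep{pisier}. The optimization recursion goes back to \citet{polyak}, and its noisy form is used by \citet{wang} and by Kang et al. We are not aware of an earlier appearance of Lemma~\ref{lem:main} or its proof.

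\begin{table}[t]
\centering\small
\caption{Routes from empirical to population risk. E.\ stands for a bound in expectation and H.P.\ for a bound with high probability.}
\label{tab}
\medskip
\begin{tabular}{lp{7.6cm}c}
\toprule
Work & Main tools & Type\\
\midrule
\citet{lei} & replacement of one point, at empirical minimizers & E.\\
\citet{kang} & quadratic growth, uniform stability, moments of dependent sums, Bernstein condition & H.P.\\
\citet{nguyen} & quadratic growth and moments of dependent sums; or comparison across empirical minimizers & H.P.\\
This paper & one average of the PL inequality, McDiarmid & H.P.\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

The dataset $S=(z_1,\dots,z_n)$ consists of $n\ge2$ independent draws from a distribution $P$ on $\cZ$. The loss $\ell:\cZ\times\mathbb R^p\to[0,\infty)$ is measurable, and differentiable in its second argument. Norms are Euclidean. The empirical and population risks are
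\[
R_S(\theta)=\frac1n\sum_{i=1}^n\ell(z_i,\theta),\qquad R(\theta)=\E_{z\sim P}\,\ell(z,\theta).
\]
As in \citet{kang}, $R$ is finite and attains its minimum. We fix any minimizer $\theta^*$.

Gradient perturbation starts from a fixed point $\hat\theta_0$ and returns $\hat\theta_T$, where
\begin{equation}\label{eq:alg}
\hat\theta_t=\hat\theta_{t-1}-\eta\big(\nabla R_S(\hat\theta_{t-1})+b_t\big),\qquad t=1,\dots,T.
\end{equation}
The vectors $b_t\sim\mathcal N(0,\sigma^2I_p)$ are independent of each other and of $S$. This update has no projection, so we work on $\mathbb R^p$. Remark~\ref{rem:domain} treats assumptions made only on a subset.

\begin{assumption}[Bounded gradient differences]\label{a:G}
For all $z,z',\theta$, we have $\|\nabla\ell(z,\theta)-\nabla\ell(z',\theta)\|\le2G$.
\end{assumption}

Every $G$-Lipschitz loss satisfies Assumption~\ref{a:G}. The variance $\E\|X-\E X\|^2$ of a random vector is half its mean squared distance from an independent copy. Hence $\nabla\ell(z,\theta)$ has variance at most $2G^2$ under any law of $z$. Variances of independent vectors add, so for fixed $\theta$ and any random dataset $S'$ with $n$ independent entries,
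\begin{equation}\label{eq:var}
\E\|\nabla R_{S'}(\theta)\|^2\le\|\E\nabla R_{S'}(\theta)\|^2+\frac{2G^2}{n}.
\end{equation}

\begin{assumption}[Smoothness]\label{a:L}
For every $z$, the map $\theta\mapsto\nabla\ell(z,\theta)$ is $L$-Lipschitz.
\end{assumption}

Under these assumptions the gradients are locally bounded, uniformly in $z$. So $\nabla R=\E\nabla\ell(z,\cdot)$, and both $R$ and $R_S$ are $L$-smooth. Let $f$ be either of them. Substituting $h=-(\nabla f(\theta)+b)/L$ in $f(\theta+h)\le f(\theta)+\langle\nabla f(\theta),h\rangle+\frac L2\|h\|^2$ gives
\begin{equation}\label{eq:descent}
f\Big(\theta-\frac{\nabla f(\theta)+b}{L}\Big)\le f(\theta)-\frac{\|\nabla f(\theta)\|^2}{2L}+\frac{\|b\|^2}{2L}.
\end{equation}
The case $b=0$ shows that
\begin{equation}\label{eq:self}
\|\nabla f(\theta)\|^2\le2L\big(f(\theta)-\inf f\big).
\end{equation}

We use one concentration inequality.

\begin{lemma}[\citealp{mcdiarmid}]\label{lem:mcd}
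Let $F$ be a real function of $n$ independent variables that changes by at most $\beta$ when any one of them is changed. Then $\Prob\big[F>\E F+\beta\sqrt{nu/2}\,\big]\le e^{-u}$ for every $u>0$.
\end{lemma}

\section{Utility Bounds by Partial Resampling}

\subsection{Privacy Guarantees}

To obtain $(\epsilon,\delta)$-DP, Kang et al.\ follow \citet{wang} and set
\begin{equation}\label{eq:sigma}
\sigma^2=c\,\frac{G^2T\log(1/\delta)}{n^2\epsilon^2}
\end{equation}
for a constant $c$. This calibration depends on the loss only through the fact that changing one data point moves $\nabla R_S$ by at most $2G/n$, which remains true under Assumption~\ref{a:G}. Our utility analysis does not use privacy and holds for every $\sigma>0$.

\subsection{Analysis of the Excess Population Risk}

\begin{assumption}[Empirical PL condition]\label{a:PL}
There is $\mu>0$ such that, for every $S\in\cZ^n$ and every $\theta$,
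\[
2\mu\big(R_S(\theta)-\inf R_S\big)\le\|\nabla R_S(\theta)\|^2 .
\]
\end{assumption}

This is the empirical half of the PL assumption of Kang et al., whose stability argument also applies it to arbitrary datasets. Decreasing $\mu$ preserves the assumption, so we take $\mu\le L$ and write $\kappa=L/\mu$.

The following lemma replaces the whole generalization analysis.

\begin{lemma}\label{lem:main}
Under Assumptions \ref{a:G}--\ref{a:PL}, for every dataset $S$ and every $\theta$,
\[
R(\theta)-R(\theta^*)\le\frac{4\kappa}{\mu}\left(2\|\nabla R_S(\theta)\|^2+\|\nabla R_S(\theta^*)\|^2+\frac{2G^2}{n}\right).
\]
\end{lemma}

Appendix A.1 has the proof, whose idea is as follows. Resampling each data point with probability $\lambda$ turns $R_S$, on average, into $\lambda R+(1-\lambda)R_S$. By \eqref{eq:var}, this mixture inherits the PL inequality up to an error $2G^2/n$. The excess population risk enters the smaller side of that inequality with weight $\lambda$. It enters the larger side through a squared gradient, hence with weight $\lambda^2$. For a small constant $\lambda$, the second contribution is absorbed by the first.

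The lemma holds for all $\theta$ at once, so we may apply it to $\hat\theta_T$ regardless of how $\hat\theta_T$ depends on the data.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:G}--\ref{a:PL} hold, and let $\ell(z,\hat\theta_0)\le M_\ell$ for all $z$. Run \eqref{eq:alg} with $\eta=1/L$, any $T\ge1$ and any $\sigma>0$. Let $\zeta\in(0,1)$ and $u=\log(2/\zeta)$. With probability at least $1-\zeta$ over the data and the noise,
\begin{equation}\label{eq:main}
R(\hat\theta_T)-R(\theta^*)\le\frac{16\kappa}{\mu}\left(LM_\ell\,e^{-T/\kappa}+\kappa\sigma^2(p+2u)+\frac{G^2(2+u)}{n}\right).
\end{equation}
\end{theorem}

The proof bounds the two gradients in Lemma~\ref{lem:main}. The first is small because gradient descent converges (Appendix A.2). The second is an average of independent centered vectors (Appendix A.3). Substituting \eqref{eq:sigma} then gives the theorem of Kang et al.

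\begin{corollary}[Theorem 1 of \citealp{kang}]\label{cor:kang}
In Theorem~\ref{thm:main}, take $T=\lceil\kappa\log n\rceil$, take $\sigma$ from \eqref{eq:sigma}, and let $\zeta\in(e^{-p/8},1)$. Put $\Lambda=1+\big(8\log(T/\zeta)/p\big)^{1/4}$. With probability at least $1-\zeta$,
\begin{equation}\label{eq:kang}
R(\hat\theta_T)-R(\theta^*)\le
c_1\frac{G\log^{1.5}(n)\sqrt{p\log(1/\delta)}}{n\epsilon}\Lambda
+c_2\frac{G^2p\log(n)\log(1/\delta)}{n^2\epsilon^2}\Lambda^2
+c_3\frac{\log n}{n},
\end{equation}
where $c_1\ge0$ is arbitrary, $c_2=144c\kappa^3/\mu$ and $c_3=24\kappa\big(LM_\ell+G^2(2+u)\big)/\mu$.
\end{corollary}

\begin{remark}[Constants]
Kang et al.\ leave $c_1,c_2,c_3$ unspecified. Our $c_3$ contains $\log(1/\zeta)$, and Appendix B.1 shows that \eqref{eq:kang} is false with constants independent of $\zeta$. If $\zeta\ge n^{-k}$ for a fixed $k$, then \eqref{eq:main} lets us absorb this dependence in the factor $\log n$. We have not optimized the powers of $\kappa$. Stability arguments can avoid the factor $\kappa$ in the sampling term \citep{klochkov,nguyen}.
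\end{remark}

\begin{remark}[Hypotheses]
Our hypotheses follow from those of Kang et al., who take $\ell$ to be $G$-Lipschitz and bounded by $M_\ell$. The weakening matters on $\mathbb R^p$. If a smooth PL function $f$ is bounded there, then \eqref{eq:self} applied to $-f$ gives $\mu(f-\inf f)\le L(\sup f-f)$, which forces $f$ to be constant. In contrast, Assumptions \ref{a:G}--\ref{a:PL} hold on all of $\mathbb R^p$ for $\ell_2$-regularized logistic regression with bounded features.

It is also enough to have Assumption~\ref{a:PL} for almost every $S$. The resampled dataset in Appendix A.1 has marginal law $P^n$, so by Fubini's theorem Lemma~\ref{lem:main} then holds for almost every $S$.
\end{remark}

\begin{remark}[Parameter set]\label{rem:domain}
Kang et al.\ state their assumptions on a set $\cC$ and treat the unprojected steps as staying in it. Our proof covers this convention too. Assumption~\ref{a:G} is used only at $\theta^*$ and $\hat\theta_T$, and the bound $M_\ell$ only at $\hat\theta_0$.

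One can also restrict all the assumptions and infima to a closed convex set $\cC$ that the noiseless steps $\theta\mapsto\theta-\nabla R_S(\theta)/L$ map into itself. Averaging over $S$ shows that the step for $R$ also preserves $\cC$, so \eqref{eq:self} holds on $\cC$. The same proof then shows that the probability that all iterates lie in $\cC$ and \eqref{eq:main} fails is at most $\zeta$. If the iterates are projected onto $\cC$, Theorem~\ref{thm:main} holds as stated, because projecting amounts to replacing $b_t$ by a vector of no greater norm.
\end{remark}

\section{Conclusions}

We have proved the high probability utility bound of Kang et al.\ by averaging the PL inequality over a partially resampled dataset. After this step, the only random quantities left to control are a weighted sum of squared Gaussians and one sample mean. The resulting rate is $\widetilde{\mathcal O}\big(\frac{p}{n^2\epsilon^2}+\frac1n\big)$. Kang et al.\ also state two extensions to H\"older smooth losses, which we do not reprove. The second of them, for their normalized algorithm, fails as stated (Appendix B.2).

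\appendix

\section{Details of Proofs}

\subsection{Proof of Lemma \ref{lem:main}}

Fix $S$ and $\theta$, and put $\Delta=R(\theta)-R(\theta^*)$ and $\lambda=\mu/(4L)\in(0,1)$. Form $S'$ by replacing each $z_i$, independently and with probability $\lambda$, by a fresh draw from $P$. The entries of $S'$ are independent, and $\E R_{S'}=\lambda R+(1-\lambda)R_S$. The same identity holds for the gradients.

Assumption~\ref{a:PL} for $S'$ gives $2\mu\big(R_{S'}(\theta)-R_{S'}(\theta^*)\big)\le\|\nabla R_{S'}(\theta)\|^2$. Take the expectation over $S'$ and use \eqref{eq:var}:
\[
2\mu\lambda\Delta+2\mu(1-\lambda)\big(R_S(\theta)-R_S(\theta^*)\big)
\le\big\|\lambda\nabla R(\theta)+(1-\lambda)\nabla R_S(\theta)\big\|^2+\frac{2G^2}{n}.
\]
By Assumption~\ref{a:PL} for $S$ at the point $\theta^*$, the second term on the left is at least $-\|\nabla R_S(\theta^*)\|^2$. The squared norm on the right is at most $2\lambda^2\|\nabla R(\theta)\|^2+2\|\nabla R_S(\theta)\|^2$, and $\|\nabla R(\theta)\|^2\le2L\Delta$ by \eqref{eq:self}. Therefore
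\[
(2\mu\lambda-4L\lambda^2)\,\Delta\le2\|\nabla R_S(\theta)\|^2+\|\nabla R_S(\theta^*)\|^2+\frac{2G^2}{n}.
\]
The coefficient of $\Delta$ equals $\mu/(4\kappa)$. \qed

\subsection{The Optimization Error}

Let $a_t=R_S(\hat\theta_t)-\inf R_S$, so that $a_0\le M_\ell$. By \eqref{eq:descent} and Assumption~\ref{a:PL},
\[
a_t\le(1-\kappa^{-1})\,a_{t-1}+\frac{\|b_t\|^2}{2L}.
\]
Iterating gives $2La_T\le2LM_\ell e^{-T/\kappa}+\kappa W$. Here $W=\sum_{t=1}^Tw_t\|b_t\|^2$, and the weights $w_t=\kappa^{-1}(1-\kappa^{-1})^{T-t}$ sum to at most $1$. A standard normal variable $g$ satisfies $\E e^{sg^2}=(1-2s)^{-1/2}$ for $s<1/2$, so
\[
\E\,e^{W/(4\sigma^2)}=\prod_{t=1}^T\Big(1-\frac{w_t}2\Big)^{-p/2}\le\Big(1-\frac12\sum_{t=1}^Tw_t\Big)^{-p/2}\le2^{p/2}.
\]
By Markov's inequality, $W\le2\sigma^2(p+2u)$ with probability at least $1-e^{-u}$. On this event, \eqref{eq:self} gives
\begin{equation}\label{eq:opt}
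\|\nabla R_S(\hat\theta_T)\|^2\le2La_T\le2LM_\ell e^{-T/\kappa}+2\kappa\sigma^2(p+2u).
\end{equation}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:kang}}

Let $F(S)=\|\nabla R_S(\theta^*)\|$. Since $\E\nabla R_S(\theta^*)=\nabla R(\theta^*)=0$, inequality \eqref{eq:var} gives $\E F\le G\sqrt{2/n}$. Changing one data point changes $F$ by at most $2G/n$. By Lemma~\ref{lem:mcd}, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:stat}
\|\nabla R_S(\theta^*)\|^2\le\frac{2G^2}{n}\big(1+\sqrt u\big)^2\le\frac{4G^2(1+u)}{n}.
\end{equation}
Both \eqref{eq:opt} and \eqref{eq:stat} hold with probability at least $1-2e^{-u}=1-\zeta$. Inserting them in Lemma~\ref{lem:main} at $\theta=\hat\theta_T$ proves \eqref{eq:main}.

In the corollary, $e^{-T/\kappa}\le1/n$ and $T\le3\kappa\log n$, while $\zeta>e^{-p/8}$ gives $p+2u\le3p$. Hence the right side of \eqref{eq:main} is at most
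\[
\frac{144c\kappa^3}{\mu}\cdot\frac{G^2p\log(n)\log(1/\delta)}{n^2\epsilon^2}
+\frac{16\kappa}{\mu}\cdot\frac{LM_\ell+G^2(2+u)}{n}.
\]
This implies \eqref{eq:kang}, because $\Lambda\ge1$ and $\log n\ge2/3$. \qed

\section{Two Examples}

Neither example is used in the proof. In both, $\epsilon$ and $\delta$ are fixed, $1\le T=\mathcal O(\log n)$, $\sigma$ is given by \eqref{eq:sigma}, and $n\to\infty$.

\subsection{The Constants Must Depend on the Confidence}

Let $z$ be uniform on $\{-1,1\}$, let $v$ be a unit vector, and let $\ell(z,\theta)=\frac12\|\theta-zv\|^2$. On the ball $\cC$ of radius $2$ about $\hat\theta_0=0$, this loss is bounded and $3$-Lipschitz. Both risks are smooth and PL with $L=\mu=1$. The excess population risk is $\frac12\|\theta\|^2$, and $\hat\theta_t=\bar zv-b_t$ for $t\ge1$, where $\bar z$ is the sample mean.

Take $p=8n$ and $\zeta=2^{-n-1}$, so that $\zeta>e^{-p/8}$ for $n\ge3$. Consider the event that all $z_i$ are equal, all $\|b_t\|\le1$, and $\bar z\langle b_T,v\rangle\le0$. Since $\E\sum_t\|b_t\|^2=Tp\sigma^2\to0$, this event has probability $(1-o(1))2^{-n}$, which exceeds $\zeta$ for large $n$. On it, all iterates lie in $\cC$ and the excess risk is at least $1/2$. With fixed $c_1,c_2,c_3$, however, the right side of \eqref{eq:kang} tends to $0$.

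\subsection{The Normalized Algorithm}

The algorithm m-NGP of Kang et al.\ rescales the noisy gradient to norm $1$ whenever its norm is below $1$. Their Theorem 3 asserts a bound of the form \eqref{eq:kang} for this algorithm, with step size $H^{-1/\alpha}$, when the gradient is $\alpha$-H\"older with constant $H$.

Take $p=1$, $\ell(z,\theta)=\theta^2/2$ on $[-2,2]$, $\alpha=H=\mu=1$ and $\hat\theta_0=1/2$. With probability tending to $1$, all $|b_t|<1/2$. In that case each noisy gradient is rescaled to the sign of the current iterate, so the iterates alternate between $1/2$ and $-1/2$. The excess risk is then $1/8$, whereas the asserted bound tends to $0$ for every fixed $\zeta\in(e^{-1/8},1)$.

\end{document}
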